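# Complexity of the inverse problem of learning in concept lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two families of attribute sets, is there a sample whose minimal positive and negative JSM-hypotheses are exactly these families? The question is studied for samples that satisfy the criterion of sufficient reason, i.e., whose examples are explained by the hypotheses they generate. If the criterion is imposed on examples of one sign only, the problem is solvable in polynomial time. If it is imposed on both signs, there is a sharp threshold in the size of the prescribed hypotheses. For hypotheses with at most two attributes the problem is polynomial, and linearly many examples suffice whenever a sample exists. For hypotheses with at most three attributes the problem is NEXP-complete, and the smallest sample over $m$ attributes can have $2^{\Omega(m)}$ examples.

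*Keywords:* Concept lattices; JSM-hypotheses; Inverse problems; Algorithmic complexity

## 1. Introduction

In the JSM-method [4], as formalized in formal concept analysis [5,6], a hypothesis is an intersection of examples of one sign that is contained in no example of the other sign. The minimal hypotheses determine all classifications. A sample is tested for internal consistency by Finn's *criterion of sufficient reason*, which asks that the hypotheses account for the examples themselves [4], [8, Section 7].

We ask which lists of minimal hypotheses can be learned from a sample that passes this test. The difficulty is a feedback between the two signs. An accidental similarity of two positive examples has to be refuted by a negative example. The criterion forces this example to contain a negative hypothesis. This may create new accidental similarities between negative examples, which call for new positive examples, and so on. We show that this process can encode any nondeterministic exponential-time computation, even if every minimal hypothesis has at most three attributes.

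Earlier complexity results for this model take the sample as input. Kuznetsov [8] proved that counting minimal hypotheses is #P-complete, that deciding whether an object contains a hypothesis is NP-complete, and that the criterion can be tested in polynomial time. Babin and Kuznetsov [2] proved that it is NP-complete to decide whether a sample has a minimal hypothesis outside a given list. Babin [1] recently showed that comparing a given context with given implications is coNP-complete. To our knowledge, the problem in which the sample is unknown has not been considered.

The closest work concerns inverse frequent itemset mining [3,9]. One version of it is NEXP-complete (see [12, Section 2] and the references there). That version has numerical support constraints, exponentially many of which may be given implicitly. Our input is just two explicit lists of small sets. The size of a smallest suitable sample is a teaching cost in the spirit of [7], for one fixed learner.

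Section 2 defines the problem and Section 3 treats the polynomial cases. Section 4 relates samples to flows in certain networks. Section 5 uses this relation to prove NEXP-completeness and the exponential lower bound.

## 2. Main definitions: hypotheses, theories, and realizations

Let $M$ be a finite set of attributes and let $\sigma\in\{+,-\}$ denote a sign. We write $X+m$ for $X\cup\{m\}$. A *learning context* consists of a list of positive and a list of negative examples. We identify an example with its intent, a subset of $M$. Intersections are always taken over nonempty families.

**Definition 1.** A *$\sigma$-hypothesis* is an intersection of $\sigma$-examples that is contained in no $(-\sigma)$-example. It is *minimal* if no proper subset of it is a $\sigma$-hypothesis. The *criterion of sufficient reason* holds for the sign $\sigma$ if every $\sigma$-example contains a $\sigma$-hypothesis that it shares with another $\sigma$-example on the list.

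The criterion is stated in [8] for $\sigma=+$. We consider both this version and the one in which it is required for both signs. We ignore a concept with empty extent, since its intent $M$ is not a minimal hypothesis when any other hypothesis exists.

A positive and a negative hypothesis are always incomparable. This leads to the following definition.

**Definition 2.** A *theory* is a pair $\mathcal T=(\mathcal T_+,\mathcal T_-)$ of disjoint nonempty families of subsets of $M$ whose union is an antichain. Members of $\mathcal T_\sigma$ are *$\sigma$-rules*. A set is *neutral* if it contains no rule. It is *$\sigma$-admissible* if it contains a $\sigma$-rule and no $(-\sigma)$-rule.

A context *induces* $\mathcal T$ if, for both signs, $\mathcal T_\sigma$ is its set of minimal $\sigma$-hypotheses. It *realizes* $\mathcal T$ if, in addition, the criterion holds for both signs.

**Lemma 1.** *A context induces $\mathcal T$ if and only if the following hold for both signs:*

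- *(R1) every $\sigma$-rule is an intersection of $\sigma$-examples;*
- *(R2) no $\sigma$-example contains a $(-\sigma)$-rule;*
- *(R3) every neutral intersection of $\sigma$-examples is contained in a $(-\sigma)$-example.*

*In such a context, the criterion for $\sigma$ implies that all $\sigma$-examples are $\sigma$-admissible. The converse holds once every example is listed twice.*

**Proof.** Conditions (R1) and (R2) say that the rules are hypotheses. If the context induces $\mathcal T$, a neutral intersection contains no minimal hypothesis and so is not a hypothesis. This gives (R3). Conversely, by (R2) and (R3), every $\sigma$-hypothesis contains a $\sigma$-rule. Since $\mathcal T_\sigma$ is an antichain, it is the set of minimal $\sigma$-hypotheses. The last two assertions follow from Definition 1. □

From now on we count only different examples and leave the doubling implicit. Repetitions can be avoided by giving each object a private new attribute. Conversely, deleting attributes that occur in no rule preserves (R1)–(R3) and admissibility. Thus realizability does not depend on whether extra attributes are allowed.

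**Example 1.** Let $\mathcal T_+=\{ab,ac\}$ and $\mathcal T_-=\{bc\}$. The positive examples $ab,ac$ and the negative examples $bc,a$ induce this theory, but the example $a$ is unexplained. The theory has no realization. Indeed, some negative example must contain $ab\cap ac=a$. If it also contains $bc$, it contains a positive rule.

## 3. Polynomially solvable cases

Let $\mathcal J_\sigma$ be the family of intersections of two distinct $\sigma$-rules. All its members are neutral.

**Proposition 2.** *Every theory is induced by a context in which no set is both a positive and a negative example.*

**Proof.** Take $\mathcal T_\sigma\cup(\mathcal J_{-\sigma}\setminus\mathcal J_\sigma)$ as the $\sigma$-examples. Conditions (R1) and (R2) are clear. A neutral intersection of $\sigma$-examples lies in some $J\in\mathcal J_+\cup\mathcal J_-$. If $J\in\mathcal J_{-\sigma}$, then $J$ lies in a $(-\sigma)$-rule. Otherwise $J$ is itself a $(-\sigma)$-example. □

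Consider the condition

$(L_\sigma)$ for every $J\in\mathcal J_{-\sigma}$ there is a $\sigma$-rule $H$ such that $J\cup H$ is $\sigma$-admissible.

It can be tested in polynomial time.

**Proposition 3.** *Fix a sign $\sigma$. A theory is induced by a context satisfying the criterion for $\sigma$ if and only if $(L_\sigma)$ holds.*

**Proof.** In such a context, (R1) and (R3) place every $J\in\mathcal J_{-\sigma}$ in a $\sigma$-example. This example is $\sigma$-admissible, and any rule in it can serve as $H$.

Conversely, let the $\sigma$-examples be the $\sigma$-rules and one admissible set $J\cup H$ for each $J\in\mathcal J_{-\sigma}$. Let the $(-\sigma)$-examples be the $(-\sigma)$-rules and all neutral intersections of $\sigma$-examples. Only (R3) for $-\sigma$ needs checking. A neutral intersection of $(-\sigma)$-examples lies in an intersection of $\sigma$-examples or in a member of $\mathcal J_{-\sigma}$. In both cases it lies in a $\sigma$-example. □

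**Theorem 4.** *Suppose that all rules have at most two attributes, or that one of $\mathcal T_+,\mathcal T_-$ consists of a single rule. Then $\mathcal T$ is realizable if and only if $(L_+)$ and $(L_-)$ hold. In the first case, a realizable theory has a realization with at most $|\mathcal T_+|+|\mathcal T_-|+|M|$ different examples.*

**Proof.** Necessity follows from Proposition 3.

Suppose that all rules have at most two attributes. Let $M_\sigma$ consist of the attributes that lie in at least two $(-\sigma)$-rules and in no $\sigma$-rule. For $m\in M_\sigma$ we have $\{m\}\in\mathcal J_{-\sigma}$, so there is a $\sigma$-rule $H_m$ such that $H_m+m$ is $\sigma$-admissible. Take these sets and the $\sigma$-rules as the $\sigma$-examples.

Each $m\in M_\sigma$ occurs in only one $\sigma$-example. Hence a neutral intersection of $\sigma$-examples equals an intersection of at least two distinct $\sigma$-rules. It is therefore empty or equal to $\{m\}$, where $m$ lies in two $\sigma$-rules. Such an $m$ lies in a $(-\sigma)$-rule or in $M_{-\sigma}$, which proves (R3). The bound follows because $M_+\cap M_-=\emptyset$.

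Now suppose, say, that $\mathcal T_-=\{H\}$. Take the positive rules as positive examples, and take $H$ and the sets $J\cup H$, $J\in\mathcal J_+$, as negative examples. These are admissible by $(L_-)$. They cover all neutral intersections of positive examples, and no intersection of negative examples is neutral. □

## 4. Graph-theoretic interpretation of realizations

We now describe the feedback between the signs by a directed hypergraph along which sets are passed.

**Definition 3.** A *network* consists of a finite set $D$ of *data*, a finite set $V$ of at least five *vertices*, each with a sign, and a finite set of *arcs*. An arc $e$ has a *tail* $t(e)\in V$, a nonempty set $h(e)\subseteq V$ of *heads* whose sign is opposite to that of the tail, and a *load* $\ell(e)\subseteq D$, where
$$|\ell(e)|\le1,\qquad |h(e)|+|\ell(e)|\le3.$$
The arc *leaves* its tail, *enters* its heads, and has the sign of its tail. Put $V(e)=h(e)+t(e)$. Distinct vertices are *adjacent* if they lie in a common $V(e)$. A *source* is a vertex that no arc enters, and a *sink* is one that no arc leaves. Each sink $c$ has a *forbidden set* $C(c)\subseteq D$. We require:

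- (N1) two arcs share at most one vertex, and any three pairwise adjacent vertices lie in one $V(e)$;
- (N2) an arc with nonempty load is the only arc leaving its tail, and it enters no sink;
- (N3) every source $s$ is negative and is left by exactly one arc $e_s$, which has at most two heads and empty load.

**Definition 4.** Assign to each arc $e$ a family $F(e)\subseteq2^D$, possibly empty, that is closed under taking subsets. Put $\Phi(s)=\{\emptyset\}$ for a source $s$. For any other vertex $t$, put
$$\Phi(t)=\bigcup\{F(e)\cap F(e'): e\ne e' \text{ both enter } t\}.$$
The assignment $F$ is a *flow* if

- (F1) for every vertex $t$ and every $Z\in\Phi(t)$, some arc $e$ leaving $t$ has $Z\cup\ell(e)\in F(e)$;
- (F2) if $e$ enters a sink $c$, all members of $F(e)$ are disjoint from $C(c)$.

A network is *saturated* if, in every flow, $D\in F(e)$ holds for some positive arc and for some negative arc.

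**Definition 5.** The theory $\mathcal T(N)$ of a network $N$ has the attributes $D\cup V\cup\{\alpha_+,\alpha_-,\gamma\}$, the union being disjoint. A *conflict* is a pair of distinct nonadjacent vertices, or a pair $\{c,z\}$ with $c$ a sink and $z\in C(c)$. For an arc $e$, form $H(e)$ from $h(e)\cup\ell(e)$ by adding $t(e)$ if $|h(e)|=1$, and adding $\alpha_-$ if $t(e)$ is a source. The $\sigma$-rules are:

1. $H(e)$, for each arc $e$ of sign $\sigma$;
2. $K+\alpha_\sigma$, for each conflict $K$;
3. $\{\alpha_{-\sigma},\gamma\}$ and, if $\sigma=+$, also $\{s,\gamma\}$ for each source $s$.

Rules of the first kind move the data. Rules of the second kind exclude conflicts from examples that contain both $\alpha_+$ and $\alpha_-$. Rules of the third kind allow unwanted intersections to be refuted without starting a new round of feedback.

**Lemma 5.** *If a set $X$ contains no conflict and contains two vertices of an arc $e$, then $X\cap V\subseteq V(e)$, and $X$ contains no $H(f)$ with $f\neq e$. Moreover, $\mathcal T(N)$ is a theory whose rules have two or three attributes.*

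**Proof.** The vertices in $X$ are pairwise adjacent, so $X\cap V\subseteq V(e)$ by (N1). Each $H(f)$ contains two vertices of $f$, so $H(f)\subseteq X$ implies $f=e$.

The sizes of the rules follow from Definition 3 and (N3). By (N2), $H(e)$ contains no conflict. It does not contain $\gamma$, so it contains no other rule. A rule of the second kind contains neither $\gamma$ nor two adjacent vertices, and these rules are distinct triples. Rules of the third kind are distinct pairs containing $\gamma$. Thus the listed rules are pairwise incomparable. □

**Lemma 6.** *If $\mathcal T(N)$ has a realization with $k$ different examples, then $N$ has a flow in which every $F(e)$ has at most $k$ maximal members.*

**Proof.** Call an example *regular* if it contains $\alpha_+$ and $\alpha_-$. A regular example contains neither $\gamma$ nor a conflict, since otherwise it would contain rules of both signs. By admissibility and Lemma 5, it contains exactly one rule. This rule is $H(e)$ for an arc $e$ of the same sign as the example, and all vertices of the example lie in $V(e)$. Call $e$ the *type* of the example.

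Let $F(e)$ consist of the subsets of $D$ that lie in a regular example of type $e$. The bound on maximal members is clear, and (F2) holds because regular examples contain no conflicts. It remains to check (F1).

Let $t$ be a vertex other than a source, let $\sigma$ be its sign, and let $Z\in\Phi(t)$. There are two regular $(-\sigma)$-examples of different types that contain $Z+t$. Their intersection is neutral. By (R3), it lies in a $\sigma$-example $Y$, which is regular. The type $f$ of $Y$ has sign $\sigma$ and satisfies $t\in V(f)$, so $f$ leaves $t$. Since $Y\supseteq H(f)$, we get $Z\cup\ell(f)\in F(f)$.

Now let $s$ be a source. It has at most two neighbours and $|V|\ge5$, so it lies in two conflicts. Hence $\{\alpha_+,s\}$ is an intersection of two positive rules. By (R1) and (R3), it lies in a negative example $Y$. Since $Y$ contains no positive rule, it contains neither a conflict nor $\gamma$. Therefore $Y\supseteq H(f)$ for a negative arc $f$. Lemma 5 gives $s\in V(f)$, so $f=e_s$. Since $\alpha_-\in H(e_s)$, the example $Y$ is regular, and $\emptyset\in F(e_s)$. □

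**Lemma 7.** *If a saturated network $N$ has a flow, then $\mathcal T(N)$ is realizable.*

**Proof.** Choose a flow minimizing $\sum_e|F(e)|$. It has the property

(∗) every maximal member of $F(e)$ has the form $Z\cup\ell(e)$ with $Z\in\Phi(t(e))$.

Indeed, any other maximal member could be deleted: (F1) does not use it, and no family $\Phi(t)$ would grow.

We take three kinds of examples.

- *Regular examples.* For each arc $e$ and each $Z\in F(e)$ with $\ell(e)\subseteq Z$, take $X(e,Z)=\{\alpha_+,\alpha_-\}\cup V(e)\cup Z$, with the sign of $e$.
- *Basic examples.* Take every $\sigma$-rule, and $H(e)+\alpha_\sigma$ for every arc $e$ of sign $\sigma$, with the sign $\sigma$.
- *Auxiliary examples.* For each neutral subset $Y$ of a basic $\sigma$-example with $\alpha_\sigma\in Y$, take $Y+\gamma$ with the sign $-\sigma$, unless $\sigma=+$ and $Y$ contains a source.

By (F2) and Lemma 5, the only rule in $X(e,Z)$ or in $H(e)+\alpha_\sigma$ is $H(e)$. An auxiliary example $Y+\gamma$ contains the $(-\sigma)$-rule $\{\alpha_\sigma,\gamma\}$. It contains no $\sigma$-rule, because $Y$ is neutral, $\alpha_{-\sigma}\notin Y$, and $Y$ contains no source when $\sigma=+$. Thus all examples are admissible, and (R1) and (R2) hold.

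To prove (R3), let $W$ be a neutral intersection of a family $\mathcal X$ of $\sigma$-examples.

*Case 1: some member of $\mathcal X$ contains $\gamma$.* Suppose first that a rule $\{s,\gamma\}$ belongs to $\mathcal X$. Then $\sigma=+$, and $W\subseteq\{s\}$ or $W\subseteq\{\gamma\}$. So $W$ lies in one of the negative examples $X(e_s,\emptyset)$ and $\{\alpha_+,\gamma\}$.

Otherwise every member containing $\gamma$ is auxiliary, since the rule $\{\alpha_{-\sigma},\gamma\}$ is itself an auxiliary example. All these members contain this rule. As $W$ is neutral, $\gamma\notin W$. Hence $W\subseteq Y$ for an auxiliary $Y+\gamma\in\mathcal X$, and $Y$ lies in a basic $(-\sigma)$-example.

*Case 2: no member contains $\gamma$, and some member is basic.* We claim that $W+\alpha_\sigma$ is a neutral subset of a basic $\sigma$-example. This is clear if $\alpha_\sigma\in W$. Otherwise some member lacks $\alpha_\sigma$, and it must be a rule $H(e)$. Then $W\subsetneq H(e)$. The only rule in $H(e)+\alpha_\sigma$ is $H(e)$, which is not contained in $W+\alpha_\sigma$. This proves the claim.

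Consequently, $W$ lies in an auxiliary $(-\sigma)$-example, unless $\sigma=+$ and $W$ contains a source $s$. In that event every member of $\mathcal X$ has the form $K+\alpha_+$, because $s$ belongs to no positive arc. At least two members are distinct, so $W=\{\alpha_+,s\}\subseteq X(e_s,\emptyset)$.

*Case 3: all members are regular.* Since $W$ is neutral, there are members $X(e,Z)$ and $X(e',Z')$ with $e\ne e'$. If $e$ and $e'$ have no common vertex, then $W\subseteq X(f,D)$ for an arc $f$ of sign $-\sigma$ given by saturation.

Otherwise they have exactly one common vertex $t$, and
$$W\subseteq\{\alpha_+,\alpha_-,t\}\cup U,\qquad\text{where } U=Z\cap Z'.$$
The arcs have the same sign, so both enter $t$ or both leave $t$.

If both enter $t$, then $U\in\Phi(t)$. By (F1), $W\subseteq X(f,U\cup\ell(f))$ for an arc $f$ leaving $t$, which has sign $-\sigma$.

If both leave $t$, their loads are empty by (N2), and $t$ is not a source by (N3). Property (∗) gives $U\in\Phi(t)$. Thus $U$ lies in a maximal member $U'$ of $F(f)$ for an arc $f$ entering $t$. By (∗), $\ell(f)\subseteq U'$. So $X(f,U')$ is a $(-\sigma)$-example containing $W$. □

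## 5. Complexity results about realizations

### 5.1. The decision problem

We use a game with two independent existential players. The idea is due to Peterson and Reif [11], and we include a short proof for the form that we need.

Clauses are regarded as sets of literals, and an assignment as the set of its true literals. A *strategy* for a quantifier prefix sets each existential variable as a function of the preceding variables. Its *plays* are the complete assignments consistent with it.

**Lemma 8.** *The following "two prefixes" problem is NEXP-hard:*

*Instance:* A CNF $\varphi$ and two quantifier prefixes, each listing all its variables.

*Question:* Are there strategies for the two prefixes such that no common play satisfies $\varphi$?

**Proof.** It is NEXP-complete to decide 3-colourability of a graph on $\{0,1\}^d$ whose adjacency relation is given by a Boolean circuit [10]. Let $x,y$ range over its vertices and $a,b$ over $\{0,1\}^2$. Using variables $w$ for the values of gates, construct a CNF $\varphi(x,a,y,b,w)$ that is satisfiable in $w$ exactly when
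$$a=00,\quad\text{or}\quad(x=y\text{ and }a\ne b),\quad\text{or}\quad(x,y\text{ are adjacent and }a=b).$$
Take the prefixes $\forall x\exists a\forall y\forall b\forall w$ and $\forall y\exists b\forall x\forall a\forall w$. Strategies are functions $a=f(x)$ and $b=g(y)$. Their common plays are all the tuples $(x,f(x),y,g(y),w)$. None satisfies $\varphi$ exactly when $f=g$ is a proper colouring by $01,10,11$. □

**Definition 6.** Consider an instance of "two prefixes" with $n\geq1$ variables. Add to $\varphi$ the tautological clause $\{z,\bar z\}$ for every variable $z$. The *associated network* has the $2n$ literals as its data. We write an arc as (tail; heads). Loads are empty unless specified.

*Chains.* For each prefix, take separate vertices $s,t_0,\dots,t_n$ and $p_\lambda,q_\lambda$ for $\lambda\in D$. All of them except the source $s$ are called *inner*. The two chains share one further vertex $r$. Each chain has the arcs $(s;t_0)$ and $(t_n;r)$. If $z$ is the $j$th variable of its prefix, it also has

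- the arc $(t_{j-1};p_z,p_{\bar z})$ if $z$ is universal, or the two arcs $(t_{j-1};p_z)$ and $(t_{j-1};p_{\bar z})$ if $z$ is existential;
- for $\lambda\in\{z,\bar z\}$, the arc $(p_\lambda;q_\lambda)$ with load $\{\lambda\}$, and the arc $(q_\lambda;t_j)$.

For each clause there is a sink $c$, whose forbidden set is that clause, and an arc $(r;c)$. Sources are negative, and signs alternate along arcs. This is consistent because all directed paths from the two sources to a given vertex have equal length.

*Ladder.* Take vertices $u_{i,k}$ for $0\le i\le L$ and $k\in\mathbb Z_5$, negative exactly when $i$ is even. For $i<L$, take the arcs
$$e_{i,k}=(u_{i,k};\,u_{i+1,2k},\,u_{i+1,2k+1}).$$
For $1\le i\le2n$, the five arcs $e_{i,k}$ are loaded with the $i$th literal. Each $u_{L,k}$ has an arc to a private sink with empty forbidden set.

*Attachment.* For each inner vertex $v$, choose $i(v)$ with $2n<i(v)<L$ such that $u_{i(v),0}$ and $v$ have opposite signs. Choose these indices so that any two differ by at least 2. Add $v$ as a third head of $e_{i(v),0}$. This is possible with $L=O(n)$.

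**Lemma 9.** *Definition 6 gives a saturated network. In every flow and for every inner vertex $v$, the family $\Phi(v)$ is the union of $F(e)$ over the chain arcs $e$ entering $v$.*

**Proof.** Conditions (N2), (N3) and the first part of (N1) are immediate from the lists of arcs. It remains to examine triangles.

In the chains, the only triangles are the arcs $(t_{j-1};p_z,p_{\bar z})$. In the ladder, a triangle lies within two consecutive layers. Layer 0 has no adjacent vertices. Each later layer induces a 5-cycle, in which adjacent indices differ by $\pm1$. A vertex has two neighbours in the preceding layer, whose indices differ by $\pm2$, so they are not adjacent. Its two neighbours in the next layer are heads of its own arc. Thus every triangle in the ladder lies in an arc.

The ladder neighbours of an inner vertex $v$ all belong to $e_{i(v),0}$, and distinct inner vertices have no common ladder neighbour. Hence mixed triangles also lie in arcs, and (N1) holds.

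Now consider a flow. We have $\emptyset\in F(e_{0,k})$ for all $k$. Each $u_{i,k}$ with $i\ge1$ is entered by two arcs and left by one. By induction, the set of the first $\min(i,2n)$ literals belongs to $F(e_{i,k})$. So $F(e_{i,k})=2^D$ for $2n\le i<L$. This proves saturation. It also gives the formula for $\Phi(v)$, since $e_{i(v),0}$ enters $v$. □

A strategy *follows* a flow if it acts as follows at each existential variable, say the $j$th of its prefix: to every partial assignment $Z\in\Phi(t_{j-1})$ it answers with a literal $\lambda$ such that $Z\in F(t_{j-1};p_\lambda)$. Such strategies exist by (F1).

**Lemma 10.** *If two strategies follow a flow, none of their common plays satisfies $\varphi$. Conversely, if the instance has a positive answer, the associated network has a flow.*

**Proof.** Let $P$ be a play of a strategy following the flow, and let $P_j$ be its restriction to the first $j$ variables of the prefix. By Lemma 9, $P_0=\emptyset\in\Phi(t_0)$. Suppose that $P_{j-1}\in\Phi(t_{j-1})$ and $P_j=P_{j-1}+\lambda$. Then (F1), the choice of the strategy and Lemma 9 give in turn
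$$P_{j-1}\in\Phi(p_\lambda),\qquad P_j\in\Phi(q_\lambda),\qquad P_j\in\Phi(t_j).$$
Hence $P\in F(t_n;r)$. A common play therefore belongs to $\Phi(r)$. By (F1) and (F2), it is disjoint from some clause, so it falsifies $\varphi$.

Conversely, fix strategies with no common satisfying play. Put $F(e)=2^D$ on all ladder arcs. In each chain, with $P$ ranging over the plays of its strategy, let $F(e)$ consist of the subsets of the following sets:

- $\emptyset$ for $(s;t_0)$, and all $P$ for $(t_n;r)$;
- all $P_{j-1}$ for $(t_{j-1};p_z,p_{\bar z})$;
- all $P_{j-1}$ with $\lambda\in P$ for $(t_{j-1};p_\lambda)$;
- all $P_j$ with $\lambda\in P$ for $(p_\lambda;q_\lambda)$ and $(q_\lambda;t_j)$.

Finally, let $F(r;c)$ consist of all subsets of $D\setminus C(c)$. Then (F2) holds.

Condition (F1) holds by construction at the sources and in the ladder. It holds at inner vertices because a partial play extends by either value of a universal variable. It is vacuous at sinks, since only one arc enters each of them.

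It remains to consider $Z\in\Phi(r)$. We have $Z\subseteq P\cap P'$ for plays $P,P'$ of the two strategies. If $P=P'$, then $Z$ is disjoint from a clause falsified by $P$. Otherwise $P$ and $P'$ differ on a variable $z$, and $Z$ is disjoint from the clause $\{z,\bar z\}$. In both cases $Z$ belongs to some $F(r;c)$. □

**Theorem 11.** *The following "realizability" problem is NEXP-complete under polynomial-time many-one reductions, even if every rule has at most three attributes:*

*Instance:* A set $M$ and a theory $\mathcal T$ over $M$.

*Question:* Is there a learning context that has $\mathcal T_+$ and $\mathcal T_-$ as its sets of minimal hypotheses and satisfies the criterion of sufficient reason for both signs?

**Proof.** Guess which subsets of $M$ are positive examples and which are negative examples. A set is an intersection of $\sigma$-examples exactly when it lies in at least one of them and equals the intersection of all those containing it. Thus admissibility and (R1)–(R3) can be checked in time $2^{O(|M|)}$, and the problem is in NEXP.

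Given an instance of "two prefixes", construct the associated network $N$ and the theory $\mathcal T(N)$. This takes polynomial time, and the rules have at most three attributes by Lemma 5. By Lemma 10, the answer to the instance is positive if and only if $N$ has a flow. By Lemmas 6, 7 and 9, this holds if and only if $\mathcal T(N)$ is realizable. Lemma 8 completes the proof. □

**Corollary.** *Realizability of theories with rules of at most three attributes is not in NP, and hence not in P. In particular, $(L_+)$ and $(L_-)$ do not suffice for such theories.*

**Proof.** We have $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem [13]. □

### 5.2. The number of examples

A realization over $m$ attributes has at most $2^m$ different examples. For rules with at most three attributes, this bound is tight up to a constant factor in the exponent.

**Theorem 12.** *There is a constant $\varepsilon>0$ such that, for all sufficiently large $m$, some theory over $m$ attributes has rules of at most three attributes and is realizable, but every realization has at least $2^{\varepsilon m}$ different examples.*

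**Proof.** Take a CNF $\varphi(x_1,\dots,x_d,a,w)$ with $O(d)$ variables and clauses that is satisfiable in $w$ exactly when $a\ne x_1\oplus\dots\oplus x_d$. The variables $w$ hold the partial sums. Let the first prefix be $\forall x\exists a\forall w$, and let the second be entirely universal. This instance has a positive answer. So the theory $\mathcal T(N)$ of its associated network is realizable, and it has $O(d)$ attributes.

Consider a realization with $k$ different examples and the flow given by Lemma 6. In the first chain, every assignment $Z$ of $x$ belongs to $\Phi(t_d)$. Hence it belongs to $F(t_d;p_a)$ or to $F(t_d;p_{\bar a})$. Whenever $Z\in F(t_d;p_\lambda)$, some strategy following the flow answers $\lambda$ to $Z$. Every complete assignment is a play for the second prefix, so Lemma 10 forces $\lambda$ to give the parity of $Z$.

Thus $F(t_d;p_a)$ contains all odd assignments of $x$ and no even one. A set of literals containing two different odd assignments also contains an even one, obtained by changing one variable on which they differ. Since $F(t_d;p_a)$ is closed under subsets, it has at least $2^{d-1}$ maximal members. Therefore $k\ge2^{d-1}$.

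For a given $m$, choose $d$ proportional to $m$ and pad with attributes that occur in no rule. Deleting these attributes from a realization does not increase the number of different examples, so the bound is preserved. □

## 6. Conclusion

Table 1 gives the complexity of deciding whether a theory is induced by a sample satisfying the criterion of sufficient reason.

**Table 1**

| Criterion required for | Restriction on the theory | Existence of a sample |
|---|---|---|
| Neither sign | None | Always (Proposition 2) |
| One sign | None | P (Proposition 3) |
| Both signs | Only one rule of some sign | P (Theorem 4) |
| Both signs | Rules of size at most 2 | P (Theorem 4) |
| Both signs | Rules of size at most 3, or no restriction | NEXP-complete (Theorem 11) |

With the criterion imposed on both signs, the step from two to three attributes per rule also raises the worst-case size of a smallest realization from linear to exponential. Our reduction uses many rules of each sign. We leave open the complexity when the number of negative rules is a fixed constant greater than one.
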